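\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}

\title{On the spectral bias and expressiveness of KANs:\\ short proofs from a single grid cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Siegel, Liu and Hou explained the weak spectral bias of Kolmogorov-Arnold Networks (KANs) by a theorem about a single spline layer with $d$ inputs and $d'$ outputs. Once its $d'(d-1)$ smallest eigenvalues are discarded, the least squares Hessian has condition number at most $Cd$, where $C$ depends only on the spline degree. Their proof combines a block matrix computation with the stability theorem for B-splines.

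We give a shorter proof of the full statement which needs neither. Requiring all but one of the edges into each output to have mean zero makes those edges orthogonal, and this takes $d'(d-1)$ linear conditions. Each edge is then estimated one grid cell at a time, using only the invertibility of a Vandermonde matrix. The same description of a cell gives brief proofs of their two theorems on converting between KANs and multi-layer perceptrons (MLPs).
\end{abstract}

\section{Introduction}

A KAN \cite{liu} carries a trainable univariate spline on each edge and adds the incoming values at each node. Wang, Siegel, Liu and Hou \cite{wslh} compared this architecture with the MLP. They first showed, by direct constructions, that spline KANs and ReLU$^k$ MLPs can represent each other exactly. They then turned to spectral bias, the tendency of gradient descent to fit low frequencies before high ones \cite{rahaman}.

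For a model which is linear in its parameters, the rates of gradient descent on a least squares loss are set by the eigenvalues of the Hessian. For shallow ReLU networks the condition number grows like the fourth power of the width \cite{hong}. Theorem 4.1 of \cite{wslh} says that for a single KAN layer it stays bounded as the grid is refined, apart from a fixed number of eigenvalues. This is the result of that paper which distinguishes the two architectures, and it is our main subject.

Our proof works with functions instead of matrix blocks. One output of the layer is a sum $\phi_1(x_1)+\cdots+\phi_d(x_d)$. Its squared $L_2$ norm on the cube is always at most $d\sum_j\|\phi_j\|^2$, and it equals $\sum_j\|\phi_j\|^2$ when $\phi_2,\dots,\phi_d$ have mean zero. This accounts for both the factor $d$ and the $d-1$ discarded eigenvalues per output. It remains to compare $\|\phi_j\|$ with the norm of its coefficients. All cells of the grid are translates of each other, so this is a question about $k+1$ fixed polynomials, where $k$ is the spline degree.

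\paragraph{Our contribution.} The theorems below are due to \cite{wslh}, up to minor sharpenings. What we offer is a simpler route to them.
\begin{itemize}
\item We prove the eigenvalue bound for every degree, grid size, input dimension and output dimension, without computing any block of the Hessian.
\item We start from the formula defining a B-spline and quote no stability estimate. The constant is $k+1$ times the condition number of one explicit $(k+1)\times(k+1)$ matrix.
\item We derive the two representation theorems from the same formula. The eigenvalue bound does not depend on them.
\end{itemize}

\section{Prior Work}

The simplest earlier proof of the eigenvalue bound that we know is the original one in \cite{wslh}. It quotes the uniform conditioning of the univariate B-spline Gram matrix from \cite[Chapter 5, Theorem 4.2]{dl}, which is the entire case $d=1$, and reaches general $d$ by a block matrix analysis. Remark \ref{rem:compare} compares the two proofs. The theorem is restated in \cite[Theorem 3.5.1]{thesis}. Zeng, Wang and Wang \cite{zeng} extend it to a Kronecker product model of the Hessian for correlated inputs. Their upper bound is expressed through the condition number of the univariate Gram matrix, so its uniformity in the grid size again rests on B-spline stability. Dolean \cite{dolean} proves uniform conditioning in one dimension for a different local dictionary, using rescaling and block Toeplitz structure.

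The ingredients of our argument are classical. Centered functions of independent variables are orthogonal, as in the Hoeffding decomposition \cite{hoeffding}, and centering is the usual normalization for additive models \cite{stone}. Bounding a Gram matrix through its element matrices is a finite element technique; see Fried \cite{fried} and Wathen \cite{wathen}. The truncated power formula for uniform B-splines is in Schoenberg \cite{schoenberg}. It is also well known that the B-splines which are active on a cell form a basis of the polynomials there \cite{deboor}; we include the short proof.

The relation between B-splines and ReLU$^k$ units has been used to convert KANs into MLP-type networks in \cite{wslh,qiu,southworth,ni}. Explicit conversions in both directions for $k=1$ appear in \cite{schoots}. We claim no novelty for the constructions in Section \ref{sec:rep}, and the one behind Theorem \ref{thm:kan-to-mlp} is that of \cite{wslh}.

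\section{Representation}\label{sec:rep}

This section fixes the model and states the two representation theorems. All proofs are in Appendix \ref{app:proofs}.

\subsection{Review of the KAN Architecture}

\paragraph{B-splines} Fix a degree $k\geq1$ and let $\sigma_k(x)=\max(0,x)^k$. The cardinal B-spline of degree $k$ is
\begin{equation}\label{eq:beta}
\beta(u)=\frac1{k!}\sum_{s=0}^{k+1}(-1)^s\binom{k+1}{s}\sigma_k(u-s).
\end{equation}
It vanishes for $u\leq0$. It also vanishes for $u\geq k+1$, where it is a $(k+1)$-st difference of a polynomial of degree $k$. As in \cite[Section 3.1]{wslh}, a grid of size $G$ on $[a,b]$ is uniform and is extended uniformly by $k$ knots on each side. Thus $h=(b-a)/G$, the knots are $t_m=a+mh$ for $-k\leq m\leq G+k$, and the B-splines are
\begin{equation}\label{eq:B}
B_l(x)=\beta\Big(\frac{x-t_{l-k}}{h}\Big),\qquad 0\leq l\leq G+k-1.
\end{equation}

\paragraph{KANs and MLPs} A KAN layer from $\mathbb{R}^n$ to $\mathbb{R}^{n'}$ is a map
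\begin{equation}\label{eq:layer}
\mat{x}\mapsto\Big(\sum_{j=1}^{n}\phi_{ij}(x_j)\Big)_{i=1}^{n'},\qquad \phi_{ij}=\sum_l c_{ijl}B_l .
\end{equation}
In this section each edge function $\phi_{ij}$ may have its own interval $[a,b]$. The architecture of \cite{liu} also allows a multiple of the SiLU function on each edge. That term is zero in the constructions and hypotheses of \cite{wslh} which concern us, so we omit it. A KAN of depth $L$ is a composition of $L$ layers. Its shape $[n_0,\dots,n_L]$ lists the successive dimensions, and its width is the largest of them.

A ReLU$^k$ MLP with $L$ hidden layers is a map $T_L\circ\sigma_k\circ T_{L-1}\circ\cdots\circ\sigma_k\circ T_0$, where the $T_\ell$ are affine and $\sigma_k$ acts on each coordinate.

\subsection{Converting between KANs and MLPs}

On a bounded set, two grid cells suffice to reproduce any MLP.

\begin{thm}[{cf.\ \cite[Theorem 3.2]{wslh}}]\label{thm:mlp-to-kan}
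Let $f$ be a ReLU$^k$ MLP with $L\geq1$ hidden layers, and let $\Omega\subset\mathbb{R}^d$ be bounded. Then $f$ agrees on $\Omega$ with a KAN of degree $k$, grid size $2$ and depth $L+1\leq2L$ whose layers have the same dimensions as those of $f$.
\end{thm}

In the other direction, one neuron for each knot of each edge suffices.

\begin{thm}[{cf.\ \cite[Theorem 3.3]{wslh}}]\label{thm:kan-to-mlp}
A KAN of degree $k$, grid size $G$, width $W$ and depth $L$ equals a ReLU$^k$ MLP with $L$ hidden layers, each having at most $(G+2k+1)W^2$ neurons.
\end{thm}

Both depths are within the bound $2L$ of \cite{wslh}, whether the depth of an MLP counts its hidden layers or its affine maps.

\section{Spectral Bias}

We now state the main theorem and explain what the new proof removes.

\subsection{The Hessian of a shallow KAN}

Let $\Omega=[-1,1]^d$, and consider one layer with $d$ inputs and $d'$ outputs, whose edges all use the grid of size $G$ on $[-1,1]$:
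\begin{equation}\label{eq:shallow}
{\rm KAN}(\mat{x},\theta)_i=\sum_{j=1}^d\phi_{ij}(x_j),\qquad \phi_{ij}=\sum_{l\in I}c_{ijl}B_l .
\end{equation}
Here $I$ is any nonempty subset of $\{0,\dots,G+k-1\}$, and $\theta=(c_{ijl})\in\mathbb{R}^N$ with $N=|I|dd'$. Theorem 4.1 of \cite{wslh} takes $I=\{1,\dots,G+k-1\}$, while the architecture in Section 3.1 of that paper uses all $G+k$ indices. Allowing any $I$ covers both.

For a target $f\in L_2(\Omega;\mathbb{R}^{d'})$, the Hessian $M$ of the loss $\frac12\int_\Omega\|f(\mat{x})-{\rm KAN}(\mat{x},\theta)\|^2d\mat{x}$ has entries $\delta_{ii'}\int_\Omega B_l(x_j)B_{l'}(x_{j'})\,d\mat{x}$. Equivalently,
\begin{equation}\label{eq:form}
\theta^TM\theta=\int_\Omega\|{\rm KAN}(\mat{x},\theta)\|^2\,d\mat{x}.
\end{equation}

\begin{thm}[{\cite[Theorem 4.1]{wslh}}]\label{thm:main}
Let $\lambda_1\leq\cdots\leq\lambda_N$ be the eigenvalues of $M$. There is a constant $C$, depending only on $k$, such that for all $G,d,d'\geq1$ and all $I$ we have $\lambda_{d'(d-1)+1}>0$ and
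\begin{equation}
\frac{\lambda_N}{\lambda_{d'(d-1)+1}}\leq Cd .
\end{equation}
\end{thm}

\begin{remark}\label{rem:compare}
The proof in \cite{wslh} writes the Hessian for one output as a block matrix, with the univariate Gram matrix on the diagonal and a rank one matrix elsewhere. It quotes the stability theorem for the first matrix, shows that the first dominates the second, and splits off a rank one Kronecker product to bound $\lambda_N$. For the lower bound it centers all $d$ edges. That is one condition too many, so an extra direction is added back and estimated separately. (The cross term with that direction need not vanish, and requires a further observation which is not spelled out there.)

We leave one edge uncentered. The Hessian form then splits exactly into a sum over edges, with no extra direction and no cross term. The upper bound is one use of Cauchy-Schwarz. The stability theorem is replaced by Lemma \ref{lem:cell} and an average over cells, in which the B-splines cut off by the boundary need no separate treatment.
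\end{remark}

\begin{remark}
The proof gives $C=(k+1)\kappa$, where $\kappa$ is the condition number of
\begin{equation}\label{eq:A}
A=\Big(\int_0^1\beta(u+r)\beta(u+s)\,du\Big)_{r,s=0}^k .
\end{equation}
For $k=1$ the eigenvalues of $A$ are $1/6$ and $1/2$, so $C=6$. When $G=d=d'=1$ and all B-splines are used, $M$ equals $2A$ up to the order of the indices. Hence $C$ is within a factor $k+1$ of the best constant in Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
The uniform grid is part of the model of \cite{wslh}, and the theorem is false for arbitrary knots. For $k=d=d'=1$, each diagonal entry of $M$ is one third of the length of the support of a hat function in $[-1,1]$. The ratio of two such entries bounds $\lambda_N/\lambda_1$ from below, and on nonuniform grids it can be arbitrarily large.
\end{remark}

\section{Concluding Remarks}

The conditioning of a KAN layer comes from two elementary facts. The input coordinates are independent, which makes the edges orthogonal after $d'(d-1)$ constraints. The grid cells are all alike, which makes the bound independent of $G$. Like the original theorem, the argument concerns one layer and the continuous loss. In a deeper network the inputs to a layer are generally dependent and change during training, and we make no claim about that case.

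\appendix

\section{Proofs}\label{app:proofs}

Since $\beta$ vanishes outside $(0,k+1)$, definition \eqref{eq:B} shows that on the cell $[t_m,t_{m+1}]$, $0\leq m<G$, a spline $\phi=\sum_lc_lB_l$ is given by
\begin{equation}\label{eq:cell}
\phi(t_m+hu)=\sum_{r=0}^kc_{m+k-r}\,\beta(u+r),\qquad 0\leq u\leq1 .
\end{equation}

\begin{lem}\label{lem:cell}
On $[0,1]$, the functions $\beta(u+r)$, $0\leq r\leq k$, form a basis of the polynomials of degree at most $k$.
\end{lem}

\begin{proof}
By \eqref{eq:beta}, on this interval $k!\,\beta(u+r)$ is $(u+r)^k$ plus a linear combination of the powers $(u+s)^k$ with $0\leq s<r$. This relation is triangular, so it suffices to show that $u^k,(u+1)^k,\dots,(u+k)^k$ are linearly independent. The coefficient of $u^{k-n}$ in $(u+r)^k$ is $\binom kn r^n$, and the Vandermonde matrix $(r^n)_{r,n=0}^k$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mlp-to-kan}]
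Choose $R>0$ such that, for inputs in $\Omega$, all input coordinates and all arguments of $\sigma_k$ in the MLP lie in $[-R,R]$. Let $\mathcal S$ be the span on $[-R,R]$ of the B-splines of the grid of size $2$. On this interval $B_{k+1}(x)=\beta(x/R)=\sigma_k(x)/(k!R^k)$, so $\sigma_k\in\mathcal S$. If $P$ is affine, then by \eqref{eq:cell} and Lemma \ref{lem:cell} some $\phi\in\mathcal S$ equals $P$ on $[-R,0]$. The only interior knot is $0$, so by \eqref{eq:beta} $\phi$ is a polynomial plus a multiple of $\sigma_k$ on $[-R,R]$. That polynomial must be $P$, and hence $P\in\mathcal S$.

Now group the MLP as $(T_L\circ\sigma_k)\circ\cdots\circ(T_1\circ\sigma_k)\circ T_0$. If $T_\ell$ has $n$ inputs, weights $w_{ij}$ and biases $b_i$, the corresponding factor has the form \eqref{eq:layer} with $\phi_{ij}(x)=w_{ij}\sigma_k(x)+b_i/n$, or with $\phi_{ij}(x)=w_{ij}x+b_i/n$ when $\ell=0$. All these functions lie in $\mathcal S$.
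\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kan-to-mlp}]
By \eqref{eq:beta} and \eqref{eq:B}, each edge function is, on all of $\mathbb{R}$, a linear combination of the $G+2k+1$ functions $\sigma_k(x-t_m)$ attached to its knots. A layer has at most $W^2$ edges, so it equals $T'\circ\sigma_k\circ T$ with $T,T'$ affine and at most $(G+2k+1)W^2$ neurons. Compose the layers and merge adjacent affine maps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\E$ denote the average over $\Omega$, under which $x_1,\dots,x_d$ are independent and uniform on $[-1,1]$. Write $\phi_{ij}$ for $\phi_{ij}(x_j)$, and set $c_{ijl}=0$ for $l\notin I$.

\emph{The edges separately.} By Lemma \ref{lem:cell}, the Gram matrix $A$ in \eqref{eq:A} is positive definite. Its extreme eigenvalues $0<\mu\leq\nu$ depend only on $k$. By \eqref{eq:cell}, the mean square of a spline $\sum_lc_lB_l$ over $[t_m,t_{m+1}]$ lies between $\mu$ and $\nu$ times $c_m^2+\cdots+c_{m+k}^2$. Each coefficient occurs in at least one and at most $k+1$ of these $G$ sums. Averaging over the cells and adding over the edges gives
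\begin{equation}\label{eq:edges}
\frac{\mu}{G}\|\theta\|^2\leq\sum_{i,j}\E\phi_{ij}^2\leq\frac{(k+1)\nu}{G}\|\theta\|^2 .
\end{equation}

\emph{Upper bound.} For every unit vector $\theta$, \eqref{eq:form}, Cauchy-Schwarz and \eqref{eq:edges} give
\[
2^{-d}\,\theta^TM\theta=\sum_i\E\Big(\sum_j\phi_{ij}\Big)^2\leq d\sum_{i,j}\E\phi_{ij}^2\leq\frac{d(k+1)\nu}{G}.
\]
Hence $2^{-d}\lambda_N\leq d(k+1)\nu/G$.

\emph{Lower bound.} Let $q=d'(d-1)$, so that $q<N$. The conditions $\E\phi_{ij}=0$, for $1\leq i\leq d'$ and $2\leq j\leq d$, are $q$ homogeneous linear equations in $\theta$. They therefore have a unit solution $\theta$ in the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_{q+1}$. If $j\neq j'$, one of the two indices is at least $2$, so independence gives $\E[\phi_{ij}\phi_{ij'}]=\E\phi_{ij}\,\E\phi_{ij'}=0$. Thus
\[
2^{-d}\lambda_{q+1}\geq2^{-d}\,\theta^TM\theta=\sum_{i,j}\E\phi_{ij}^2\geq\frac{\mu}{G}.
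\]
Dividing the two bounds proves the theorem with $C=(k+1)\nu/\mu$.
\end{proof}

\end{document}
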